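# How Stable Must the Base Linear System Be? A 1/log n Law for Loops of Order n with a First-Order Reset Element

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hosseini and HosseinNia observed that their frequency-domain $H_\beta$ test becomes easier to pass as the base linear system becomes more stable, and they called for a proof and for stability margins. This article determines how good the linear margins must be, up to a factor that depends on the reset value $\gamma\in(-1,1)$. Consider a loop with one first-order reset element of positive corner frequency and an exponentially stable base linear system. Suppose the complementary sensitivity $T_r$ of its reset branch has order $n$. If $\|T_r\|_\infty\le c_\gamma/\ln(2n)$, the loop is exponentially stable for every sequence of reset instants, whatever its bandwidth and damping. Conversely, for all large $n$, some zero-crossing loop with $\|T_r\|_\infty\le16/((1-\gamma)\ln n)$ is unstable. The $H_\beta$ test itself has no positive threshold, even at order four. The stability result follows from a relaxed $H_\beta$ condition that also covers input delay.

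*Index Terms:* Reset control systems, frequency-domain stability, stability margins, small gain.

## I. Introduction

Reset control began with the Clegg integrator (CI) [2]. Its successor, the generalized first-order reset element (GFORE), is usually added to a loop that has been tuned with linear tools. Since resetting can destabilize a stable linear loop [4], a designer needs to know what the linear margins still guarantee.

The standard certificate is the $H_\beta$ condition [3], which requires a certain transfer function to be strictly positive real (SPR). It was expressed through the angle of the Nyquist stability vector (NSV) in [5], and it remains in use in recent work [6]. In [1], the NSV test was extended to loops with a parallel branch and a feedthrough term. Section V-A of [1] reports that a more stable base linear system gave a more robust NSV angle in every example tried, and leaves a proof open. The conclusion of [1] asks for stability margins and for an analysis of conservatism.

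Passivity [7] and integral quadratic constraints [8] give other sufficient conditions, based on input-output properties of the reset element. Scaled graphs have been used for a different reset law [9]. Closer to our approach, resets can be modeled as impulses acting on the base linear system [10]. The loop then resembles a sample-and-hold link, although estimates for such links, such as [11], assume bounded sampling intervals.

An elementary argument that needs no such bound is peak-to-peak small gain. The peak gain of a strictly proper system of order $n$ is at most $2n$ times its $H_\infty$ norm [12], [13], so this argument gives a threshold proportional to $1/n$. We know of no better published threshold in terms of the order, and of no example limiting the possible improvement.

The contributions are as follows:

- We relax the $H_\beta$ condition. The function $H_\beta$ may differ from a fixed SPR function by $\Delta(s)/(s+a)$, where $\Delta$ has order $n$ and its $H_\infty$ norm is at most a small multiple of $1/\log n$. A version for delay is included.
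- We construct perturbations of order $n$ and size $O(1/\log n)$ that destabilize any delay-free series loop with a stable base linear system and no shaping filter.
- We conclude that, for a GFORE with fixed $\gamma$, the threshold on $\|T_r\|_\infty$ is $\Theta(1/\log n)$. For the NSV test the threshold is zero.

The constant $c_\gamma$ is not evaluated, so these results establish a scaling law and do not yet give a numerical design rule.

Section II describes the system. Section III presents the relaxed condition, and Section IV shows that its dependence on the order is optimal. Section V gives two examples and Section VI concludes. The longer proofs are in the appendices.

## II. Preliminaries

### A. System description

We use the architecture of [1, Fig. 1]. A filter $C_1$ maps the error to $u_1$, which drives the reset element and a parallel filter $C_3$. The sum of their outputs passes through $C_2$ to the plant $G$. The reset element is
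$$\dot x_r=-\omega_rx_r+B_ru_1,\qquad u_r=C_rx_r+D_ru_1,$$
with $x_r(t^+)=\gamma x_r(t)$ at the zeros of $e_r=C_su_1$. Here $\omega_k=C_rB_r>0$. The element is a GFORE if $\omega_r>0$ and a CI if $\omega_r=0$. Put
$$R=\frac{\omega_k}{s+\omega_r}+D_r,\qquad L=C_1C_2G,\qquad T_r=\frac{L(R-D_r)}{1+L(R+C_3)}.$$
A *series loop* has $C_1=C_2=C_s=1$ and $C_3=D_r=0$. In that case $T_r$ is the usual complementary sensitivity.

The plant may have an input delay $t_d\ge0$. With $x=(x_r,x_l)$ and no external input, the reset control system (RCS) is
$$\dot x(t)=\bar A_0x(t)+\bar A_1x(t-t_d),\qquad x_r(t_k^+)=\gamma x_r(t_k),\tag{1}$$
where $e_r=C_ex_l$ vanishes at the reset instants $0\le t_1<t_2<\cdots$. Solutions are left-continuous and jump once at each instant. If the instants accumulate, our statements apply up to the accumulation time. *Arbitrary resets* means that the requirement $e_r(t_k)=0$ is dropped.

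**Assumption 1.** The filters are proper, the rational part of $G$ is strictly proper, and $|\gamma|<1$. The base linear system, which is (1) without jumps, is exponentially stable.

We call (1) *exponentially stable* if $|x(t)|\le Ce^{-\lambda t}\sup_{[-t_d,0]}|x|$, with the same $C,\lambda>0$ for all solutions. Normalizing $\varrho=1$ in [1], let
$$H_\beta(s)=C_0(sI-\bar A_0-\bar A_1e^{-st_d})^{-1}B_0,\qquad C_0=[1\ \ \beta C_e],\quad B_0=[1\ \ 0]^\top.$$
Loop algebra, as in [1, Lemma 6], gives
$$H_\beta(s)\big|_{\beta=0}=\frac{1-T_r(s)}{s+\omega_r}.\tag{2}$$

### B. Foundational lemmas

**Lemma 1** (Kalman–Yakubovich–Popov [14, Lemma 6.3]). If $(A,B,C)$ is a minimal realization of a strictly proper SPR function, then some $P>0$ satisfies $A^\top P+PA<0$ and $PB=C^\top$.

**Lemma 2** (Riesz–Thorin for mixed norms [15]). Suppose a linear operator has norm at most $A_i$ from $L^{p_i}$ to $\ell^{q_i}(L^{r_i})$ for $i=0,1$, with all exponents in $[1,\infty]$. Let $0<\theta<1$ and $1/p=(1-\theta)/p_0+\theta/p_1$, and define $q,r$ likewise. Then its norm from $L^p$ to $\ell^q(L^r)$ is at most $A_0^{1-\theta}A_1^\theta$.

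**Definition 1.** Let $N\ge2$. A transfer function $\Delta$ is *$(\varepsilon,N)$-bounded* if $\|\Delta\|_\infty\le\varepsilon$ and its impulse response $\tau$ has a nonincreasing envelope $\tau^*\ge|\tau|$ with $\int_0^\infty\tau^*\le N\varepsilon$.

The next lemma is a variant of the peak-gain bounds in [12], [13].

**Lemma 3.** A stable, strictly proper rational $\Delta$ of order at most $n$ is $(\|\Delta\|_\infty,2n)$-bounded.

*Proof.* Take a minimal realization with controllability Gramian $I$. Then $A+A^\top=-BB^\top$, so $e^{At}$ is a contraction. We have $|\tau(2t)|\le|Ce^{At}|\,|e^{At}B|$, and both factors are nonincreasing. Moreover, $\int|e^{At}B|^2dt\le n$. The integral $\int|Ce^{At}|^2dt$ is the sum of the squared Hankel singular values, so it is at most $n\|\Delta\|_\infty^2$. The Cauchy–Schwarz inequality finishes the proof. ∎

## III. A Relaxed $H_\beta$ Method

Let $\varphi_c(t)=e^{-ct}$ for $t>0$ and $\varphi_c(t)=0$ otherwise. Fix $a>0$, finitely many instants $t_k$, and the impulse response $\tau$ of an $(\varepsilon,N)$-bounded function.

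In a convolution, a vector $\nu$ stands for impulses of weight $\nu_k$ at the $t_k$. A matrix applied to a function acts on its samples at the $t_k$. Let $S$ be the matrix whose only nonzero entries are $S_{k,k-1}=e^{-a(t_k-t_{k-1})}$, and define
$$M=(1-\gamma)(I-\gamma S)^{-1}(I-S),\qquad Q_{kl}=(\varphi_a*\tau)(t_k-t_l).$$
The matrix $Q$ is strictly lower triangular. Expanding $(I-S)^{-1}$ gives
$$(M^{-1}\nu)_k=\frac{\nu_k}{1-\gamma}+\sum_{l<k}e^{-a(t_k-t_l)}\nu_l.\tag{3}$$
Finally, set
$$\delta=\frac1{8\ln N},\qquad \frac1p=\frac12+2\delta,\qquad\frac1{p'}=\frac12-2\delta.$$

The following estimate is the main technical step. It is uniform in the number and spacing of the instants.

**Lemma 4.** There are $c_\gamma,C>0$, depending only on $\gamma\in(-1,1)$, with the following property. Suppose $\varepsilon\ln N\le c_\gamma$. For $v\in L^p(\mathbb R)$, let $\nu_0=M(\varphi_a*v)$ and $J=(I-MQ)^{-1}\nu_0$. Then
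$$\|\varphi_a*\nu_0\|_p\le\frac Ca\|v\|_p,\qquad\|\varphi_a*(J-\nu_0)\|_p\le\frac{C\varepsilon\ln N}{a}\|v\|_p.$$

*Proof.* See Appendix I.

**Theorem 1.** Let $a>0$, and let $H_*$ be a rational SPR function with $sH_*(s)\to1$ as $s\to\infty$. There is $c>0$, depending only on $\gamma$, $a$ and $H_*$, such that the following holds. Under Assumption 1, the RCS (1) is exponentially stable if, for some $\beta$,
$$\Delta(s)=(s+a)\big(H_*(s)-H_\beta(s)\big)$$
is $(\varepsilon,N)$-bounded with $\varepsilon\ln N\le c$. In addition:

- If $\beta=0$, the conclusion holds under arbitrary resets.
- If $H_*=1/(s+a)$, one can take $c=c_\gamma$.

*Proof.* See Appendix II.

The $H_\beta$ condition is the case $\Delta=0$.

**Corollary 1.** Let Assumption 1 hold with $\omega_r>0$, and let $T_r$ be rational of order at most $n$. If
$$\|T_r\|_\infty\le\frac{c_\gamma}{\ln(2n)},$$
then the RCS is exponentially stable and input-to-state stable under arbitrary resets. In particular, this holds for every stable proper shaping filter.

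*Proof.* Take $a=\omega_r$, $\beta=0$ and $H_*=1/(s+a)$. By (2), $\Delta=T_r$, so Lemma 3 and Theorem 1 apply. For fixed instants the system is linear, and variation of constants gives the input bound. ∎

## IV. Effect of the Order

The logarithm in Corollary 1 is necessary, even when resets occur only at the zeros of the unfiltered error. The construction uses the polynomials from Fejér's example of a continuous function with a divergent Fourier series [16, Ch. VIII].

**Theorem 2.** There is an absolute constant $n_0$ with the following property. Take any delay-free series loop satisfying Assumption 1, and any $n\ge n_0$. Then there is a stable rational $\Delta$ of order at most $n$ with
$$\|\Delta\|_\infty\le\frac{16}{(1-\gamma)\ln n}$$
for which the series loop with the same reset element and complementary sensitivity $T_r+\Delta$:

- satisfies Assumption 1, and
- has a nonzero solution with $x(t+d)=-2x(t)$ for some $d>0$.

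Along this solution, the zeros of $e_r$ are spaced by $d$ and each is a sign change.

*Proof.* See Appendix III.

**Corollary 2.** Fix $\gamma\in(-1,1)$. Consider the delay-free GFORE loops that satisfy Assumption 1, have $T_r$ of order at most $n$, and are not exponentially stable. Let $\varepsilon_n$ be the infimum of $\|T_r\|_\infty$ over these loops. For $n\ge n_0$,
$$\frac{c_\gamma}{\ln(2n)}\le\varepsilon_n\le\frac{16}{(1-\gamma)\ln n}.$$

*Proof.* Use Corollary 1, and apply Theorem 2 to the loop with $L=0$. ∎

**Remark 1.** Theorem 2 includes the delay-free series loops that pass the NSV test. None of them therefore has a positive $H_\infty$ margin for $T_r$ that is independent of the order of the perturbation. If such a loop has a GFORE and (2) is SPR, Theorem 1 applies with $H_*$ equal to (2) and $a=\omega_r$. Its margin against perturbations of order $n$ that preserve Assumption 1 is then $\Theta(1/\log n)$.

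## V. Illustrative Examples

### A. Excellent linear margins without an $H_\beta$ certificate

For $0<\varepsilon<1/2$, take the series GFORE loop with
$$T_r(s)=\varepsilon\frac{(1-s/\Omega)^2}{(1+s/\Omega)^4},\qquad L=\frac{T_r}{R(1-T_r)}.$$
The plant is stable and $|LR|\le\varepsilon/(1-\varepsilon)$ on the imaginary axis. Thus there is no gain crossover, and the gain margin tends to infinity as $\varepsilon\to0$.

Here $H_\beta=(1-T_r)/(s+\omega_r)-(\beta/B_r)T_r$ and $T_r(j\Omega)=j\varepsilon/2$. Hence, for every $\beta$,
$$\operatorname{Re}H_\beta(j\Omega)=\frac{\omega_r-\varepsilon\Omega/2}{\omega_r^2+\Omega^2}.$$
The $H_\beta$ and NSV tests fail whenever $\Omega\ge2\omega_r/\varepsilon$. Corollary 1 proves stability for every $\Omega$ once $\varepsilon\le c_\gamma/\ln8$.

### B. A Clegg integrator with delay

By [1, Corollary 2], the NSV test cannot certify a CI with delay. Consider a series CI loop with $\omega_k=k$ and $L=L_0e^{-st_d}$. Let $L_0$ be stable, strictly proper and minimally realized, with $L_0(0)=1$.

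Take $a=k$, $\beta=0$ and $H_*=1/(s+k)$. With $\Theta=k\frac{L-1}{s}\frac{s}{s+k}$, we get
$$s+kL=(s+k)(1+\Theta),\qquad\Delta=\frac{\Theta}{1+\Theta}.$$
A convolution $f*g$ has the envelope $f^*(t/2)\|g\|_1+g^*(t/2)\|f\|_1$, whose area is at most $4\int f^*\int g^*$. The impulse response of $(L-1)/s$ is bounded and decays exponentially. Therefore $\Theta$ has envelope area $O(k)$, and by the geometric series so does $\Delta$.

For small $k$, the base linear system is thus stable and Theorem 1 applies with $N=2$. The relaxed condition can therefore hold for a CI with any delay and any relative degree.

## VI. Conclusion

For a GFORE with fixed $|\gamma|<1$ and a stable base linear system, a small multiple of $1/\log n$ is a safe bound on $\|T_r\|_\infty$ at order $n$. No stability test can improve this rate. Good linear margins therefore do imply stability, as the observation in [1] suggests, but the required margins grow with the order and need not produce an NSV certificate. The best constant remains open.

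## Appendix I: Proof of Lemma 4

The proof bounds the response to a single impulse, forward and backward in time, in terms of itself, and closes the estimate by continuity. Two standard devices from harmonic analysis are used: an exponent within $O(1/\ln N)$ of 2, and an $L^p\to L^{p'}$ bound of dispersive type.

Throughout, $C$ depends only on $\gamma$, and $\eta=\varepsilon/\delta=8\varepsilon\ln N$.

**Step 1: Notation.** For $\alpha\ge0$, let $X^{[\alpha]}_{kl}=e^{-\alpha(t_k-t_l)}X_{kl}$. This is a diagonal similarity, so it respects products and inverses. The matrices $M^{[\alpha]}$ and $Q^{[\alpha]}$ belong to the *shifted data* $(a+\alpha,e^{-\alpha t}\tau)$, which are again $(\varepsilon,N)$-bounded. Reversing time replaces $M,Q$ by their transposes, with the indices in reverse order.

Put
$$[\nu]_c=c^{1/p}\|\varphi_c*\nu\|_p\le\|\nu\|_{\ell^1},\qquad\Gamma=Q(I-MQ)^{-1}=(I-QM)^{-1}Q,$$
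and let $g=\max|\Gamma_{kl}|$. Let $Y\ge1$ be the least number such that
$$[\nu]_c\le Y\Big(\frac c{a+\alpha}\Big)^\delta\qquad(\alpha\ge0,\ c\ge a+\alpha)$$
for every column $\nu$ of $(I-M^{[\alpha]}Q^{[\alpha]})^{-1}$, for both directions of time. Shifting the data or reversing time increases neither $g$ nor $Y$.

Fix $b\ge a$ and divide time into cells $I_i=[i/b,(i+1)/b)$. For a vector or a function, $\|\cdot\|_{p,r}$ denotes the $\ell^p$ norm over cells of its $\ell^r$ or $L^r$ norm within each cell.

**Step 2: Four estimates.** With $\tau_b=(1-e^{-bt})\tau$, we claim
$$[\nu]_b\le C\|\nu\|_{p,1},\qquad[M^{[b]}z]_b\le C\|z\|_{p,\infty},\tag{4}$$
$$\|(M-M^{[b]})z\|_{p,1}\le C\|z\|_{p,\infty},\tag{5}$$
$$\|M(\varphi_c*u)\|_{p,1}\le Cc^{-1/p'}\|u\|_p\qquad(a\le c\le2b),\tag{6}$$
$$\|\tau*u\|_p\le C\varepsilon\|u\|_p,\qquad\|\tau_b*u\|_{p,p'}\le C\varepsilon b^{4\delta}\|u\|_p.\tag{7}$$
We use the expansion $M=(1-\gamma)\sum_{j\ge0}\gamma^jS^j(I-S)$.

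*Proof of (4).* The first bound is Young's inequality over cells. For the second, telescoping shows that $\varphi_{a+b}*((I-S^{[b]})y)$ equals $y_ke^{-(a+b)(t-t_k)}$ on $(t_k,t_{k+1}]$. Hence
$$|(\varphi_{a+b}*M^{[b]}z)(t)|\le C\max_{t_l<t}|z_l|e^{-b(t-t_l)}.$$
The right side has $L^p$ norm at most $Cb^{-1/p}\|z\|_{p,\infty}$. Now use $\varphi_b=\varphi_{a+b}+a\varphi_b*\varphi_{a+b}$ and $a\le b$.

*Proof of (5).* The entry $(k,k-j)$ of $S^j-(S^{[b]})^j$ lies between $0$ and $\min\{1,b(t_k-t_{k-j})\}$. The entries with both instants in one given cell sum to at most $j$. At most $j$ pairs $(t_{k-j},t_k)$ enter that cell from outside, and at most $j$ leave it. Schur's test over cells bounds the norm by $2j$. Sum these bounds against the geometrically decaying coefficients of $M$.

*Proof of (6).* Let $z=\varphi_c*u$, so that $\|\dot z+az\|_r\le2\|u\|_r$ for all $r$. With $t_0=-\infty$,
$$((I-S)z)_k=\int_{t_{k-1}}^{t_k}e^{-a(t_k-t)}(\dot z+az)\,dt.$$
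This gives $\|Mz\|_{1,1}\le C\|u\|_1$.

If $\|u\|_\infty\le1$, every entry of $(I-S)z$ has modulus at most $2/c$. Within one cell, the moduli of the entries after the first sum to at most $2/b\le4/c$. Thus $\|S^j(I-S)z\|_{\infty,1}\le(6+2j)/c$, and so $\|Mz\|_{\infty,1}\le C/c$. Apply Lemma 2.

*Proof of (7).* Convolution with $\tau$ has norm at most $\varepsilon$ on $L^2$ and at most $N\varepsilon$ on $L^1$. Convolution with $\tau_b$ has norm at most $2\varepsilon$ on $L^2$.

Also $|\tau_b(t)|\le bt\tau^*(t)\le bN\varepsilon$. For any translate of $\tau_b$, use this bound on the first two cells that meet its half-line of support. On the later cells, use $\tau^*(t)\le b\int_{t-1/b}^t\tau^*$. This gives $\|\tau_b*u\|_{1,\infty}\le3bN\varepsilon\|u\|_1$. Apply Lemma 2 with $\theta=4\delta$, for which $N^\theta=e^{1/2}$.

**Step 3: Splitting at one time scale.** Let $\nu_0$ be any vector, and let $J=\nu_0+MQJ$. Put
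$$Z=\sup_{c\ge a}(a/c)^\delta[J]_c<\infty,\qquad\rho=(b/a)^\delta.$$
The identity $\varphi_a=\int_a^\infty\varphi_c*\varphi_c\,dc$ gives $QJ=Q^{[b]}J+z^{\rm lo}+z^{\rm hi}$, where
$$z^{\rm lo}=\int_a^{a+b}\varphi_c*\tau*\varphi_c*J\,dc,\qquad z^{\rm hi}=\int_{a+b}^\infty\varphi_c*u_c\,dc,\qquad u_c=\tau_b*\varphi_c*J.$$
By (6), (7) and Hölder's inequality,
$$\|Mz^{\rm lo}\|_{p,1}+\|z^{\rm lo}\|_\infty\le C\varepsilon Z\int_a^{a+b}(c/a)^\delta\frac{dc}c\le C\eta Z\rho.\tag{8}$$

Next we bound $y=(I-Q^{[b]}M^{[b]})^{-1}z^{\rm hi}$. Let $\mu$ be row $k$ of $(I-Q^{[b/2]}M^{[b/2]})^{-1}$. Then
$$y_k=\int_{a+b}^\infty\int_{-\infty}^{t_k}e^{-b(t_k-t)/2}f_{k,c}(t)u_c(t)\,dt\,dc,\qquad f_{k,c}(t)=\sum_l\mu_l\varphi_{c-b/2}(t_l-t).$$
In reversed time, $\mu$ is one of the columns in the definition of $Y$. Since $c-b/2\ge\max\{a+b/2,\,c/2\}$,
$$\|f_{k,c}\|_p\le CYc^{-1/p}(c/b)^\delta.$$
By (7),
$$\|u_c\|_{p,p'}\le C\varepsilon b^{4\delta}Zc^{-1/p}(c/a)^\delta.$$
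Apply Hölder's inequality within each cell, then Young's inequality over cells, then Minkowski's inequality in $c$. As $2/p=1+4\delta$, the result is
$$\|y\|_{p,\infty}\le C\varepsilon YZ\rho\int_b^\infty(c/b)^{-2\delta}\frac{dc}c\le C\eta YZ\rho.\tag{9}$$

Now define
$$z=QJ-z^{\rm lo},\qquad\nu=\nu_0+Mz^{\rm lo}+(M-M^{[b]})z.$$
Then $J=\nu+M^{[b]}z$ and $z=Q^{[b]}J+z^{\rm hi}$. Eliminating $J$ gives $z=\Gamma^{[b]}\nu+y$.

The entries of $\Gamma^{[b]}$ are bounded by $ge^{-b|t_k-t_l|}$. It therefore has norm at most $Cg$ from $\|\cdot\|_{p,1}$ to $\|\cdot\|_{p,\infty}$. With (5), (8) and (9),
$$\|z\|_{p,\infty}\le Cg\|\nu\|_{p,1}+C\eta YZ\rho,\qquad\|\nu-\nu_0\|_{p,1}\le C\eta Z\rho+C\|z\|_{p,\infty}.$$
Suppose $g\le g_0$, where $g_0\le1$ is small enough in terms of $\gamma$. Then both left sides are at most $C(g\|\nu_0\|_{p,1}+\eta YZ\rho)$. By (4),
$$[J-\nu_0]_b\le C\big(g\|\nu_0\|_{p,1}+\eta YZ\rho\big).\tag{10}$$
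Also $QJ=\Gamma\nu_0$, so $(\Gamma-\Gamma^{[b]})\nu_0=z^{\rm lo}+\Gamma^{[b]}(\nu-\nu_0)+y$. Therefore
$$\|(\Gamma-\Gamma^{[b]})\nu_0\|_{\ell^\infty}\le C\big(g^2\|\nu_0\|_{p,1}+\eta YZ\rho\big).\tag{11}$$

**Step 4: Closing the estimate.** Let $\nu_0$ be a coordinate vector, so that $Z\le Y$. Apply (10) to all shifted data, all admissible $b$ and both directions of time. This gives the first inequality below:
$$Y\le1+C(g+\eta Y^2),\qquad g\le C(g^2+\eta Y^2).\tag{12}$$
For the second, fix $k>l$ and shift the data by $\alpha=1/(t_k-t_l)$. Use (11) with $b=a+\alpha$, so that $\rho=1$, and with the $l$th coordinate vector. The $k$th entry on the left has modulus at least $e^{-1}(1-e^{-1})|\Gamma_{kl}|$.

Fix $C\ge1$ in (12). Let $g_1=\min\{g_0,1/(4C)\}$, and assume $\eta\le g_1/(36C)$. By (12), the bounds $g\le g_1$ and $Y\le3$ imply $g\le g_1/2$ and $Y\le2$.

Replace $\tau$ by $\lambda\tau$ with $0\le\lambda\le1$. The matrices defining $g$ and $Y$ are polynomial in $\lambda$. Since $[\cdot]_c\le\|\cdot\|_{\ell^1}$, both $g$ and $Y$ are continuous in $\lambda$. At $\lambda=0$ they equal $0$ and $1$. The improved bounds therefore persist up to $\lambda=1$. A further use of (12) yields $Y\le2$ and $g\le C\eta$.

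**Step 5: Conclusion.** Take $\nu_0=M(\varphi_a*v)$ and put $V=a^{-1/p'}\|v\|_p$. By (4) and (6), both $[\nu_0]_b$ and $\|\nu_0\|_{p,1}$ are at most $CV$ for every $b\ge a$. The case $b=a$ is the first claim.

Inequality (10) gives $Z\le CV+C\eta Z$. Hence $Z\le CV$ when $\eta$ is small enough. With $b=a$, (10) now reads $[J-\nu_0]_a\le C\eta V$, which is the second claim. ∎

## Appendix II: Proof of Theorem 1

**Step 1: The jump equation.** Take a solution, keep finitely many of its first resets, and let it flow freely afterward. Let $X$ be the fundamental matrix of the base linear system and $x^0$ its free response from the same initial data. With $J_k=(1-\gamma)x_r(t_k)$,
$$x(t)=x^0(t)-\sum_{t_l<t}X(t-t_l)B_0J_l.\tag{13}$$
We have $x_r(t_k)=C_0x(t_k)$, because $e_r(t_k)=0$ or $\beta=0$. Writing $h$ for the impulse response of $H_\beta$ and $f=C_0x^0$, we obtain
$$\frac{J_k}{1-\gamma}+\sum_{l<k}h(t_k-t_l)J_l=f(t_k).\tag{14}$$

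Define $\|x_t\|^p=|x(t)|^p+\int_{t-t_d}^t|x|^p$. Extend $f$ to $t<0$ by $f(0)e^{at}$. Then $f=\varphi_a*u$ with $u=\dot f+af$. By Assumption 1, $\|u\|_p$ is at most a constant times $\|x_0\|$.

Let $K$ be the stable proper filter $(s+a)^2\big(1/(s+a)-H_*(s)\big)$, and put $q=\varphi_a*J$. By (3), equation (14) becomes
$$J=\nu_0+MQJ,\qquad\nu_0=M\big(\varphi_a*(u+Kq)\big).$$
If $H_*=1/(s+a)$, then $K=0$, and Lemma 4 bounds $\|q\|_p$ by a constant times $\|u\|_p$.

**Step 2: General $H_*$.** In this step, constants depend only on $\gamma$, $a$ and $H_*$. Let $r=\varphi_a*(J-\nu_0)$. Lemma 4 gives
$$\|r\|_p\le C\varepsilon\ln N\,(\|u\|_p+\|q\|_p).$$
The vector $\nu_0$ solves (14) with $h$ replaced by the impulse response of $H_*$, and $f$ replaced by $f_*=\varphi_a*(u+Kr)$.

Take a minimal realization $(A_*,B_*,C_*)$ of $H_*$, so that $C_*B_*=1$, and take $P$ from Lemma 1. Define
$$\xi(t)=B_*f_*(t)-\sum_{t_l<t}e^{A_*(t-t_l)}B_*\nu_{0,l}.$$
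Then $C_*\xi(t_k)=\nu_{0,k}/(1-\gamma)$. At $t_k$, the function $\xi^\top P\xi$ therefore changes by
$$-\frac{1+\gamma}{1-\gamma}\nu_{0,k}^2\le0.$$
Between instants, $\dot\xi=A_*\xi+B_*\dot f_*-A_*B_*f_*$. Thus $|\xi|$ is bounded by the convolution of a fixed decaying exponential with $|f_*|+|\dot f_*|$.

The signal $\varphi_a*\nu_0$ is the output of the stable proper filter $C_*(sI-A_*)/(s+a)$ driven by $B_*f_*-\xi$. Hence $\|\varphi_a*\nu_0\|_p\le C(\|u\|_p+\|r\|_p)$. For $c$ small enough, it follows that $\|q\|_p\le C\|u\|_p$.

**Step 3: Exponential decay.** Constants may now depend on the loop, but not on the instants. The sum in (13) equals $B_0q+((\dot X+aX)B_0)*q$, and $\dot X+aX$ is integrable. Hence $\int|x|^p\le C\|x_0\|^p$. Letting the number of retained resets increase gives the same bound for the original solution.

Resets do not increase $|x|$, and between resets
$$\frac d{dt}|x|^p\le C\big(|x(t)|^p+|x(t-t_d)|^p\big).$$
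Therefore $\|x_t\|\le C\|x_0\|$. This estimate applies from any starting time, so
$$t\|x_t\|^p\le C\int_0^t\|x_s\|^pds\le C\|x_0\|^p.$$
The norm thus halves within a fixed time, and iteration gives exponential stability. ∎

## Appendix III: Proof of Theorem 2

Let $m=\lfloor(n-1)/7\rfloor$ be large. In Steps 1 and 2, all constants are absolute.

**Step 1: The perturbation.** With $\zeta=4m/(s+4m)$, define
$$\Delta_0(s)=\sum_{i=1}^{3m}\frac{\zeta^{4m+i+1}-\zeta^{4m-i+1}}{i}.$$
This function has order $7m+1$ and relative degree $m+1$, and $\Delta_0(0)=0$. Every partial sum of $\sum\sin(i\theta)/i$ has modulus below $\operatorname{Si}(\pi)<1.86$ [17]. Since $|\zeta|\le1$ in the right half-plane, the maximum principle gives $\|\Delta_0\|_\infty<3.72$.

Let $\Xi_t$ be a Poisson variable with mean $4mt$, and put $\pi_k(t)=\Pr(\Xi_t=k)$. The impulse response of $\zeta^{k+1}$ is $4m\pi_k$. That of $\Delta_0$ is therefore
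$$\tau_0=\tau_+-\tau_-=\psi\tanh\ell,\qquad\tau_\pm=4m\sum_{i=1}^{3m}\frac{\pi_{4m\pm i}}i,$$
where $\psi=\tau_++\tau_-$ and $\ell=\frac12\ln(\tau_+/\tau_-)$. Because $t\dot\pi_k=(k-4mt)\pi_k$, we have $\dot\ell\ge1/t$. Thus $\tau_0$ has exactly one positive zero $t_*$, and this point maximizes
$$\Phi(t)=-\int_0^t\tau_0=\sum_{i=1}^{3m}\frac1i\Pr(-i<\Xi_t-4m\le i).$$

We need three facts.

- $\Phi(t_*)\ge\frac12\ln m-C$ and $|t_*-1|<0.01$. At $t=1$, Chebyshev's inequality bounds the $i$th probability below by $1-4m/i^2$. Summing over $i\ge4\sqrt m$ gives the first claim. For $|t-1|\ge0.01$, the probabilities with $i\le m/50$ are $O(1/m)$, so $\Phi(t)=O(1)$.
- On $[1/3,5/3]$, we have $\psi\ge\frac43\Pr(0<|\Xi_t-4m|\le3m)\ge1$. Everywhere, $\psi\le4m$ and $|\dot\psi|\le Cm^2$.
- By Poisson tail bounds, $\tau_0$, $\dot\tau_0$ and $\Phi$ are $O(e^{-cm})$ on $[0,1/5]$ and $O(e^{-cmt})$ on $[9/5,\infty)$.

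**Step 2: The zero crossings.** Set $\tau_0(t)=0$ for $t<0$. For $d\in[0.98,1.02]$, let
$$U(t,d)=\sum_{k\in\mathbb Z}(-2)^k\tau_0(t-kd),$$
so that $U(t+d,d)=-2U(t,d)$.

If $|t-d|\le0.1$, then $U/\psi=\tanh\ell(t)+O(e^{-cm})$. The first derivatives of the error in $t$ and $d$ obey a bound of the same form. At any zero in this range, $\ell$ is exponentially small, so the derivative of $\tanh\ell$ exceeds $1/2$. This has two consequences:

- The function $d\mapsto U(d,d)$ changes sign and has a simple zero $d_*=t_*+O(e^{-cm})$.
- On $|t-d_*|\le0.1$, the function $U(\cdot,d_*)$ vanishes only at $d_*$, and this zero is simple.

For $0.1\le t\le d_*-0.1$,
$$U(t,d_*)=\tau_0(t)-\tfrac12\tau_0(t+d_*)+O(e^{-cm}).$$
Here $\ell(t)\le-0.06$ and $\ell(t+d_*)\ge0.06$, so both main terms are negative. At least one of the two arguments lies in $[1/3,5/3]$, where $\psi\ge1$. Hence $U<0$ on this interval.

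The zeros of $U(\cdot,d_*)$ are therefore exactly the multiples of $d_*$, and all are simple. Moreover,
$$\Pi:=\sum_{k\ge0}(-\tfrac12)^k\Phi((k+1)d_*)\ge\tfrac12\ln m-C.$$

**Step 3: Closing the loop.** Let $\Delta(s)=\kappa\Delta_0(\vartheta s)$, where $\kappa,\vartheta>0$ are to be chosen. Put $\tilde T=T_r+\Delta$, and take a minimal realization of the plant
$$\tilde L=\frac{\tilde T}{R(1-\tilde T)}.$$
It is strictly proper because $\tilde T$ has relative degree at least two. The characteristic polynomial of the new base linear matrix $\bar A$ is the reduced denominator of
$$\frac1{s+\omega_r+\omega_k\tilde L}=\frac{1-T_r}{s+\omega_r}-\frac{\Delta}{s+\omega_r}.$$
The right side is stable, also for $\omega_r=0$, since $\Delta(0)=0$. So Assumption 1 holds.

Measure time in units of $\vartheta$, and let $\tau_r$ be the impulse response of $T_r$ in the original time. The impulse responses of $\tilde T$ and of the last displayed function become
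$$\tilde\tau(t)=\kappa\tau_0(t)+\vartheta\tau_r(\vartheta t),\qquad h=\varphi_{\vartheta\omega_r}-\varphi_{\vartheta\omega_r}*\tilde\tau.$$
Consider
$$x(t)=-\sum_{k\in\mathbb Z,\ kd<t}(-2)^ke^{\vartheta\bar A(t-kd)}B_0.$$
It follows the linear flow between the instants $kd$, and $x(t+d)=-2x(t)$. Its trigger $e_r$ is a nonzero multiple of $\tilde U(t)=\sum_k(-2)^k\tilde\tau(t-kd)$, which is continuous because $\tilde\tau(0)=0$. The trigger vanishes at the instants $kd$, and the jumps there obey the reset law, exactly when
$$\tilde U(d)=0,\qquad(1-\gamma)\sum_{k\ge0}(-\tfrac12)^kh((k+1)d)=2.\tag{15}$$

At $\vartheta=0$ we have $\tilde U=\kappa U$ and $h=1+\kappa\Phi$. Then (15) is solved by
$$d=d_*,\qquad\kappa=\kappa_*=\frac{4+2\gamma}{3(1-\gamma)\Pi}.$$
The Jacobian in $(d,\kappa)$ at this point is triangular and nonsingular. The weights $2^{-k}$ make the left sides of (15), and their derivatives in $(d,\kappa)$, continuous up to $\vartheta=0$. By the implicit function theorem, (15) has a solution near $(d_*,\kappa_*)$ for all small $\vartheta>0$.

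For this solution, $\tilde U$ vanishes at $0$ and $d$, and it is $C^1$-close to $\kappa_*U(\cdot,d_*)$ on $[0,d]$. By Step 2, it has no other zero in that interval. Thus $x$ solves the RCS and has the stated zero crossings.

Finally,
$$3.72\,\kappa_*\le\frac{14.88+o(1)}{(1-\gamma)\ln n},$$
where $o(1)$ depends only on $n$. For $n\ge n_0$ and small $\vartheta$, this gives the stated bound on $\|\Delta\|_\infty$. ∎
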